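# A Square-Root Law for Real-Time Valley-Filling in Electric Vehicle Charging

Claude

*Autonomous unpublished manuscript*

**Abstract**—When all electric vehicles (EVs) are known in advance, one charging schedule minimizes every convex cost of the total load, and the protocol of Gan, Topcu, and Low finds it. We determine how much of this guarantee survives when the base load is known but EVs are revealed only as they plug in. A real-time algorithm is called *$c$-flat* if, for every nondecreasing convex cost, it serves any fleet at no more than the offline cost of a fleet $c$ times as large. We first show that over $T$ time slots every real-time algorithm needs $c>\sqrt T-1$, even if the EVs differ only in their plug-in times. We then give algorithms with $c=\sqrt T+1$ when rate limits do not bind, and with $c=\sqrt T+O(T^{5/12})$ for arbitrary rate limits. Neither exceeds the load of the offline benchmark in any slot. We also show that the real-time protocol of Gan, Topcu, and Low, run to convergence in each slot, is $c$-flat exactly when $c\ge(1+1/c)^{T-1}$. The smallest such $c$ is asymptotic to $T/\ln T$.

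**Index Terms**—Electric vehicle charging, lower bound, online algorithm, resource augmentation, valley-filling.

## NOTATION

For $u,v\in\mathbb R^T$, the relation $u\preceq v$ and the positive part $v^+$ are taken entrywise, and $\|v\|$ is the Euclidean norm. For a set $S$ of slots, $v(S):=\sum_{t\in S}v(t)$.

| Symbol | Meaning |
|---|---|
| $t$ | A time slot, $t\in\mathcal T=\{1,\dots,T\}$, with $T\ge2$. |
| $D$ | Base load profile. |
| $r_n,\ \bar r_n,\ R_n$ | Charging profile, rate limit, and demand of EV $n$. |
| $\Phi,\ c\Phi$ | A fleet, and that fleet enlarged by the factor $c$. |
| $R^{\rm opt}(\Phi)$ | Optimal aggregate charging profile of $\Phi$. |
| $C_A,\ V_A$ | Headroom below, and overload above, the level $A$. |
| $f_n(S)$ | Demand that EV $n$ is forced to place in $S$. |

## I. INTRODUCTION

A grid can host many more electric vehicles (EVs) if their charging is moved into the valleys of the base load. Gan, Topcu, and Low [1] give a decentralized protocol that does this optimally. They also prove that the optimal schedules are the same for every strictly convex cost of the total load. A utility therefore never has to trade the peak against losses or generation cost.

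This guarantee requires every EV to negotiate before the first slot. For EVs that appear over time, [1] proposes Algorithm RTODC, which repeats the negotiation in each slot among the EVs present. It is tested by simulation, and its performance guarantee is left open. We ask how close this algorithm, or any other real-time algorithm, can come to the cost-independent guarantee of the offline protocol.

The closest earlier work is of three kinds: competitive ratios for a specified cost, augmentation of a specified power limit, and guarantees for many costs at once. For the cost $x^\alpha$ with no base load, repeated re-optimization is the Optimal Available algorithm of [2]. Reference [3] proves that it is $\alpha^\alpha$-competitive, and gives a different algorithm that is $e$-competitive for the peak when there are no rate limits. Reference [4] extends the ratio $\alpha^\alpha$ to EVs with rate limits. References [5] and [6] design online charging algorithms for a quadratic cost and for the peak, respectively. Reference [7] bounds the extra power that a laxity-based rule needs under a given power limit. Reference [9] proves that water-filling is minimax optimal in online fractional allocation, simultaneously for a broad class of objectives, against the hindsight optimum of the same input.

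The base load can be included in a competitive ratio by treating it as inflexible demand, but the permitted error then grows with the base load. We instead hold the base load fixed and enlarge only the fleet of the offline benchmark. This measures the EV penetration that is lost by operating in real time, and it makes sense for every convex cost. The comparison is modeled on the bicriteria bound for selfish routing in [10]. To our knowledge, no bounds of this kind were known for real-time valley-filling.

This paper makes three contributions. First, we construct a base load on which every real-time algorithm loses a factor greater than $\sqrt T-1$. Second, we find the exact factor of Algorithm RTODC with converged negotiations. It is asymptotic to $T/\ln T$, so repeating the offline protocol is far from the best use of it. Third, we show that the lower bound is tight. We attain it to within an additive 2 when rate limits do not bind, and to within a factor $1+o(1)$ in general. The upper bounds rest on an inequality (Lemma 1) for the optimal profiles of a growing fleet.

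These are worst-case results over all nondecreasing convex costs, including costs that rise sharply at a capacity limit. They do not improve the known ratios for a fixed power $x^\alpha$.

Section II defines the criterion, and Section III develops the facts about optimal profiles. Section IV proves the lower bound and analyzes Algorithm RTODC. Section V gives the matching algorithms. Section VI evaluates the bounds for common horizons, and Section VII extends the lower bound.

## II. PROBLEM FORMULATION

We use the model of [1]. The utility knows the base load $D\in\mathbb R^T$. EV $n$ has a window $[\mathrm{plug}_n,\mathrm{dead}_n]\subseteq\mathcal T$, a rate limit $\bar r_n\succeq0$ that vanishes outside the window, and a demand $0\le R_n\le\bar r_n(\mathcal T)$. Its feasible profiles form the set
$$\mathcal F_n:=\{r_n\mid 0\preceq r_n\preceq\bar r_n,\ r_n(\mathcal T)=R_n\}.$$
Our upper bounds allow $\bar r_n$ to vary within the window. In our lower bounds it equals a constant $r_n^{\max}$ there. We call the rate limits *nonbinding* if $\bar r_n(t)\ge R_n$ throughout the window of each EV $n$.

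A fleet $\Phi$ is a list of EVs $1,\dots,N$ in order of plug-in time. For $c>0$, the fleet $c\Phi$ is obtained by multiplying every $R_n$ and $\bar r_n$ by $c$. For integer $c$, it has the same feasible aggregate profiles as $c$ copies of $\Phi$.

The cost of an aggregate profile $R=\sum_nr_n$ is
$$L_U(R):=\sum_{t\in\mathcal T}U\big(D(t)+R(t)\big).$$
Let $R^{\rm opt}(\Phi)$ be the unique feasible aggregate profile that minimizes $L_U$ for $U(x)=x^2$. By [1, Theorems 1 and 2], any other strictly convex $U$ gives the same profile.

A *real-time algorithm* chooses the rates in slot $t$ from $T$, $D$, and the specifications of the EVs with $\mathrm{plug}_n\le t$. It must give every EV a feasible profile.

**Definition 1:** Let $R(\Phi)$ be the aggregate profile that a real-time algorithm produces on $\Phi$. The algorithm is

1) *$c$-flat*, if for all $D$, all $\Phi$, and all nondecreasing convex $U$,
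$$L_U\big(R(\Phi)\big)\le L_U\big(R^{\rm opt}(c\Phi)\big);\tag{1}$$
2) *strongly $c$-flat*, if $R(\Phi)\preceq R^{\rm opt}(c\Phi)$ for all $D$ and $\Phi$.

A strongly $c$-flat algorithm is $c$-flat. If offline control can serve a fleet within given budgets on such costs, then a $c$-flat algorithm can serve a $1/c$ share of that fleet within the same budgets, without being told what they are.

For a level $A\in\mathbb R$, define the headroom and the overload as
$$C_A(t):=(A-D(t))^+,\qquad V_A(R):=\sum_{t\in\mathcal T}\big(R(t)-C_A(t)\big)^+.$$
For $R\succeq0$ and $U(x)=(x-A)^+$, we have $V_A(R)=L_U(R)-L_U(0)$. On any finite set of points, a nondecreasing convex function equals a constant plus a nonnegative combination of such threshold functions. Hence (1) holds for all $U$ if and only if
$$V_A\big(R(\Phi)\big)\le V_A\big(R^{\rm opt}(c\Phi)\big),\qquad A\in\mathbb R.\tag{2}$$

**Remark 1:** Threshold functions are limits of increasing, strictly convex functions with Lipschitz derivative. Definition 1 is therefore unchanged if $U$ is also required to satisfy the assumptions of [1].

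## III. OPTIMAL CHARGING PROFILES OF A GROWING FLEET

For $S\subseteq\mathcal T$, define the forced demand
$$f_n(S):=\big(R_n-\bar r_n(\mathcal T\setminus S)\big)^+,\qquad f:=\sum_nf_n.$$
Every $r_n\in\mathcal F_n$ satisfies $r_n(S)\ge f_n(S)$. The function $f_n$ is nondecreasing, with $f_n(\emptyset)=0$. It is a convex function of $\bar r_n(S)$, and is therefore supermodular:
$$f_n(S)+f_n(S')\le f_n(S\cup S')+f_n(S\cap S').$$
The next three properties are standard in the theory of lexicographically optimal bases [11]. We include their short proofs.

**Property 1:** Let $r_n\in\mathcal F_n$. If there are no $s\in S$ and $t\notin S$ with $r_n(s)>0$ and $r_n(t)<\bar r_n(t)$, then $r_n(S)=f_n(S)$.

*Proof:* Either $r_n$ vanishes on $S$, or it equals $\bar r_n$ outside $S$. In both cases $r_n(S)\le f_n(S)$. ∎

**Property 2:** Let $G=R^{\rm opt}(\Phi)$ and $Q_A=\{t\mid D(t)+G(t)>A\}$. Then $G(Q_A)=f(Q_A)$, and
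$$V_A(G)=\max_{S\subseteq\mathcal T}\big[f(S)-C_A(S)\big],\tag{3}$$
with the maximum attained at $Q_A$. Moreover, $G$ minimizes $V_A$ over feasible aggregate profiles.

*Proof:* Moving charge from $Q_A$ to its complement would lower the quadratic cost. Property 1 thus gives $G(Q_A)=f(Q_A)$. For every feasible $R$ and every $S$,
$$f(S)-C_A(S)\le R(S)-C_A(S)\le V_A(R).$$
Both inequalities are equalities for $R=G$ and $S=Q_A$, because $G\ge C_A$ on $Q_A$ and $G\le C_A$ elsewhere. ∎

**Property 3:** Adding EVs to a fleet does not decrease any entry of $R^{\rm opt}$.

*Proof:* Use primes for the larger fleet, and suppose that $G'(t)<G(t)$. Choose $A$ strictly between $D(t)+G'(t)$ and $D(t)+G(t)$, and write $Q=Q_A$, $Q'=Q'_A$. Then
$$
\begin{aligned}
G(Q\setminus Q')&\le f(Q)-f(Q\cap Q')\le f(Q\cup Q')-f(Q')\\
&\le f'(Q\cup Q')-f'(Q')\le G'(Q\setminus Q').
\end{aligned}
$$
The first and last inequalities use Property 2, the second uses supermodularity, and the third holds because $f'-f$ is nondecreasing. But $G'<G$ on the nonempty set $Q\setminus Q'$, a contradiction. ∎

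The following lemma bounds the forced demand of a fleet in terms of the optimal loads that each EV sees *when it arrives*. These loads can be much smaller than the final ones.

**Lemma 1:** For any fleet, let $G^n$ be the optimal aggregate profile of its first $n$ EVs over the whole horizon, with $G^0=0$. Given any $S_1,\dots,S_N\subseteq\mathcal T$ and $h>0$, define
$$X_t:=\bigcup_{n:\ t\in S_n}\big[G^n(t),\,G^n(t)+h\big).$$
Then
$$\sum_{n=1}^Nf_n(S_n)\le\frac1h\sum_{t\in\mathcal T}\int_{X_t}g\,dg.\tag{4}$$

*Proof:* Let $Q^n_A=\{t\mid D(t)+G^n(t)>A\}$. We first show that for all $A\in\mathbb R$ and $W\subseteq\mathcal T$,
$$\sum_{n=1}^N\big[f_n(Q_A^n\cup W)-f_n(Q^n_A)\big]\le C_A(W).\tag{5}$$
Fix $A$ and drop it from $Q^n_A$. The function $\omega_n:=\sum_{i\le n}f_i-C_A$ is supermodular, and is maximized at $Q^n$ by Property 2. Hence
$$\zeta_n:=\omega_n(Q^n)-\omega_n(Q^n\cup W)\ge0.$$
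Since $C_A$ vanishes on $Q^0$, we have $\zeta_0=C_A(W)$.

By Property 3, the sets $Q^n$ and $Q^{n-1}\cup W$ have union $Q^n\cup W$. Apply supermodularity to them, and bound the value at their intersection by the maximum:
$$\omega_{n-1}(Q^n)+\omega_{n-1}(Q^{n-1}\cup W)\le\omega_{n-1}(Q^n\cup W)+\omega_{n-1}(Q^{n-1}).$$
Since $\omega_n=\omega_{n-1}+f_n$, this reads
$$f_n(Q^n\cup W)-f_n(Q^n)\le\zeta_{n-1}-\zeta_n.$$
Summing over $n$ gives (5).

Now take $W_A:=\{t\mid A-D(t)\in X_t\}$. For every $n$, this set contains $S_n\cap(Q^n_{A-h}\setminus Q^n_A)$. Supermodularity and monotonicity of $f_n$ give
$$f_n(S_n\cap Q^n_{A-h})-f_n(S_n\cap Q^n_A)\le f_n(Q^n_A\cup W_A)-f_n(Q^n_A).$$
The step function $A\mapsto f_n(S_n\cap Q_A^n)$ equals $f_n(S_n)$ for small $A$ and $0$ for large $A$. The left side therefore has integral $hf_n(S_n)$ over $A\in\mathbb R$. Summing over $n$ and using (5),
$$h\sum_nf_n(S_n)\le\int_{\mathbb R}C_A(W_A)\,dA=\sum_t\int_{X_t}g\,dg.\qquad∎$$

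## IV. LIMITS OF REAL-TIME SCHEDULING

### A. A Lower Bound for Every Algorithm

Consider a base load that rises slowly and then drops into a single valley:
$$D(t)=H_t\ \ (t<T),\qquad D(T)=0,\qquad\text{where }H_t:=1+\sqrt t.$$
Given $c>0$ and $b\in\mathcal T$, let $\Phi_b$ consist of EVs $n=1,\dots,b$ with
$$\mathrm{plug}_n=n,\qquad\mathrm{dead}_n=T,\qquad R_n=r_n^{\max}=1/c.$$
The only unknown is the slot $b$ at which the arrivals stop. The offline optimum uses a slot $t<T$ only if the arrivals continue past $t$. A real-time algorithm learns this one slot too late.

**Theorem 1:** Let $\varepsilon\ge0$. Suppose that a real-time algorithm satisfies
$$V_A\big(R(\Phi_b)\big)\le V_A\big(R^{\rm opt}(c\Phi_b)\big)+\varepsilon\tag{6}$$
for every $b\in\mathcal T$ with $A=H_b$. Then
$$c\ge\frac{T}{1+\sqrt T+T\varepsilon}.$$
In particular, every $c$-flat algorithm has $c\ge T/(1+\sqrt T)>\sqrt T-1$. The same holds for randomized algorithms with expected costs.

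*Proof:* We first show that the benchmark term in (6) vanishes. For $c\Phi_b$, the forced demand $f(S)$ is the number $k$ of EVs whose windows lie in $S$. If $k\ge1$, then $S$ contains the slots $b-k+1,\dots,b-1$ and the slot $T$. Since $\sqrt b-\sqrt{b-j}\ge j/(2\sqrt b)$,
$$C_{H_b}(S)\ge1+\sqrt b+\sum_{j=1}^{k-1}\frac j{2\sqrt b}\ge1+\sqrt b+\frac{(k-1)^2}{4\sqrt b}\ge k.$$
By (3), $V_{H_b}(R^{\rm opt}(c\Phi_b))=0$.

For $b<T$, slot $b$ has no headroom at level $H_b$. By (6), the algorithm charges at most $\varepsilon$ in that slot on $\Phi_b$. It does the same on $\Phi_T$, since the two fleets are indistinguishable through slot $b$. Taking $b=T$ in (6) shows that it charges at most $H_T+\varepsilon$ in slot $T$. The total demand of $\Phi_T$ is $T/c$, so
$$T/c\le H_T+T\varepsilon.$$
For a randomized algorithm, apply the same bounds to the expected loads. ∎

**Remark 2:** On these fleets, any *single* overload $V_A$ can be minimized exactly in real time. Charge as much as the headroom allows in each slot $t<T$, and charge the rest in slot $T$. By induction on $t$, no feasible schedule delivers more energy within the headroom during the first $t$ slots. Thus each threshold cost has a real-time algorithm that matches the offline optimum, while one algorithm for all of them must lose a factor greater than $\sqrt T-1$. The independence of $U$ in [1, Theorem 2] does not carry over to real time.

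### B. The Exact Factor of Algorithm RTODC

We consider [1, Algorithm 3] with the negotiation run to convergence. In slot $t$, it computes an optimal schedule on slots $t,\dots,T$ for the remaining demands of the EVs that have plugged in. It then implements the first slot of that schedule. Any choice among optimal schedules is allowed.

Let $\kappa_T$ be the unique positive solution of
$$\kappa=(1+1/\kappa)^{T-1}.$$
Taking logarithms shows that $\kappa_T\ln\kappa_T\sim T$, so $\kappa_T\sim T/\ln T$.

**Theorem 2:** Algorithm RTODC with converged negotiations is $c$-flat if and only if $c\ge\kappa_T$. For $c<\kappa_T$, its peak load exceeds that of the optimum for $c\Phi$ on an instance with a common deadline and nonbinding rate limits.

*Proof:* We begin with the example. Write $\kappa=\kappa_T$, and set $s_t=(1+1/\kappa)^{-t}$ for $0\le t<T$ and $s_T=0$. Let $D(t)=1-s_t$ for $t<T$ and $D(T)=0$. For each $t\in\mathcal T$, one EV has window $[t,T]$ and $R_t=r_t^{\max}=s_{t-1}-s_t$.

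After $t<T$ arrivals the total demand is $1-s_t=D(t)$. Since $D$ increases on $\{1,\dots,T-1\}$, the optimal plan places all of this demand in slot $T$. The algorithm therefore waits until slot $T$, where the total load reaches $1$.

On the other hand, $\kappa R_t=1-D(t)$ for every $t$. Charging each EV of $\kappa\Phi$ in its plug-in slot gives the constant total load $1$. For $c<\kappa$, the same rule gives $c\Phi$ a peak below $1$, and so does the optimum by Property 2. Hence (2) fails for $A$ just below $1$.

Now let $c\ge\kappa_T$, and let $D$ and $\Phi$ be arbitrary. Let $R$ be the output of the algorithm, $x=D+R$, and $S_\ell=\{t\mid x(t)>\ell\}$. We claim that
$$V_\ell(R)\le f(S_\ell),\qquad\ell\in\mathbb R.\tag{7}$$
Let $x^t$ be the total load planned in slot $t$, including the slots already implemented, with $x^0=D$. On slots $t,\dots,T$, the plan from slot $t-1$ is optimal for the remaining demands of the earlier EVs. Property 3 on this shorter horizon gives $x^{t-1}\preceq x^t$, and hence $x^t\preceq x^T=x$.

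Apply (3) on the shorter horizon with $Q=\{\tau\ge t\mid x^t(\tau)>\ell\}$. This set attains the maximum for the new plan and is a candidate for the old one, so
$$V_\ell(x^t-D)-V_\ell(x^{t-1}-D)\le\sum_{n:\,\mathrm{plug}_n=t}f_n(Q)\le\sum_{n:\,\mathrm{plug}_n=t}f_n(S_\ell).$$
Summing over $t$ proves (7).

Suppose that (2) fails at a level $A$. Then $V_A(R)>0$, and (3) for $c\Phi$ gives $cf(S)-C_A(S)<V_A(R)$ for every $S$. Put $\sigma(t)=(A-x(t))^+$. Together with (7), this gives
$$cV_\ell(R)<C_A(S_\ell)+V_A(R)=R(S_\ell)+\sigma(S_\ell),\qquad\ell\le A.\tag{8}$$
The equality holds because $C_A+(R-C_A)^+=R+\sigma$, and $(R-C_A)^+$ vanishes outside $S_\ell$.

Note that $V_\ell(R)$ is the sum over $t$ of the lengths of $(D(t),x(t))\cap(\ell,\infty)$. Let $\ell^*$ be the largest level not exceeding $A$ that lies in none of the open intervals $(D(t),x(t))$. These intervals cover $(\ell^*,A]$, so
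$$V_\ell(R)\ge A-\ell,\qquad\ell^*\le\ell\le A.\tag{9}$$
Every $t\in S_{\ell^*}$ has $D(t)\ge\ell^*$, so $V_{\ell^*}(R)=R(S_{\ell^*})=:M$.

List $S_{\ell^*}$ as $t_1,\dots,t_k$ in nonincreasing order of $x$. We have $\sigma(t_1)=0$ because $V_A(R)>0$. If $\sigma(t_i)>0$, then (8) and (9) at $\ell=x(t_i)$ give
$$c\,\sigma(t_i)\le M+\sum_{j<i}\sigma(t_j).$$
This is also true if $\sigma(t_i)=0$. By induction,
$$M+\sigma(S_{\ell^*})\le(1+1/c)^{k-1}M\le cM,$$
where the last step uses $k\le T$ and $c\ge\kappa_T$. This contradicts (8) at $\ell=\ell^*$. ∎

The example exploits the tendency of re-optimization to wait for a valley that later EVs will need. The same tendency is observed numerically, with solar generation, in [8].

## V. REAL-TIME SCHEDULING ALGORITHMS

Both algorithms in this section use the offline problem to produce a reference profile. From here through the end of the section, and in the appendix, $f_n$ and $G^n$ refer to the *enlarged* fleet $c\Phi$.

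The profile $G^n$ is computed over the whole horizon, including past slots and departed EVs, so it is available when EV $n$ plugs in. Computing it is an instance of the problem that the offline protocol of [1] solves. We assume that it is computed exactly. By Property 3,
$$0=G^0\preceq G^1\preceq\dots\preceq G^N=R^{\rm opt}(c\Phi).\tag{10}$$

### A. Nonbinding Rate Limits

Algorithm 1 follows an approach used for the peak in [3], [6]: derive a power budget from the offline optimum of the known demand, and spend it in order of deadline. Here the budget is the reference load of the current slot.

**Algorithm 1** Charging under a reference profile

*Input:* The base load $D$ and the factor $c=\sqrt T+1$.
*Output:* The charging rates in each slot.

In slot $t=1,\dots,T$:

i) The utility sets $\rho(t):=G^n(t)$, where $n$ is the number of EVs that have plugged in so far.

ii) The unfinished EVs that are present are served in order of deadline, until all are finished or their rates sum to $\rho(t)$.

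**Theorem 3:** On fleets with nonbinding rate limits, Algorithm 1 meets every deadline and is strongly $(\sqrt T+1)$-flat.

*Proof:* By (10), $R(\Phi)\preceq\rho\preceq R^{\rm opt}(c\Phi)$. It remains to check the deadlines.

Let $I$ be an interval of slots, and let $M$ be the total demand of the EVs of $\Phi$ whose windows lie in $I$. In Lemma 1, let $S_n$ be the window for these EVs, and the empty set for the others. If $t\in S_n$, then EV $n$ has plugged in by slot $t$, so $G^n(t)\le\rho(t)$. Hence, for every $h>0$,
$$cM\le\sum_{t\in I}\frac{(\rho(t)+h)^2}{2h}\le\frac{\rho(I)^2}{2h}+\rho(I)+\frac{Th}2.$$
The infimum of the right side is $(\sqrt T+1)\rho(I)$. Therefore $M\le\rho(I)$.

The rest is the classical earliest-deadline argument [12]. Suppose that $d$ is the first missed deadline. Call a slot *full* if its whole budget goes to EVs with deadline at most $d$. Every slot in the window of the unfinished EV is full. Let $I=[a,d]$ be the maximal run of full slots ending at $d$.

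If $a>1$, then slot $a-1$ is not full, so every EV with deadline at most $d$ that plugged in before $a$ has finished by then. Thus the EVs served in $I$, and the unfinished EV, all have windows in $I$. Their total demand exceeds $\rho(I)$, a contradiction. ∎

### B. Arbitrary Rate Limits

With binding rate limits, a feasible aggregate profile cannot always be followed online [4]. Algorithm 2 therefore uses the reference profile to set prices. Each EV responds once, when it plugs in, and its schedule is never revised.

For a parameter $\lambda\ge0$, define
$$B_\theta(g):=\tfrac12\theta g^2+\lambda\sqrt\theta\,g^{3/2},\qquad\theta,g\ge0.$$
For $g>0$ and $y\ge0$, let the price $p(y,g)$ be the unique $\theta\ge0$ with $B_\theta(g)=y$, namely
$$p(y,g)=\frac1g\Big(\sqrt{\lambda^2+2y/g}-\lambda\Big)^2.$$
The price increases with the booked load $y$ and decreases with the reference load $g$. For $\lambda=0$ it is $2y/g^2$.

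**Algorithm 2** Booking at reference prices

*Input:* The base load $D$ and the parameters $c,\lambda$.
*Output:* A profile $r_n$ for each EV $n$, at its plug-in time.

Set $y^0:=0$. When EV $n$ plugs in:

i) The utility computes $G^n$ and sends $G^n$ and $y^{n-1}$ to the EV.

ii) The EV chooses $r_n$ by solving
$$\min\sum_{t:\,G^n(t)>0}\ \int_{y^{n-1}(t)}^{y^{n-1}(t)+cr_n(t)}p\big(y,G^n(t)\big)\,dy\tag{11}$$
over the profiles in $\mathcal F_n$ that vanish wherever $G^n$ does.

iii) The utility sets $y^n:=y^{n-1}+cr_n$.

Problem (11) is feasible: take the profile of EV $n$ in a schedule that realizes $G^n$, and divide it by $c$. By (10), $y^n(t)=0$ whenever $G^n(t)=0$.

To analyze the algorithm, define for $g>0$ and $\theta>0$
$$Y_t(g):=\sum_{n:\,G^n(t)\le g}cr_n(t),\qquad E_t(\theta):=\{g>0\mid Y_t(g)\ge B_\theta(g)\},$$
$$S_n(\theta):=\{t\mid y^n(t)\ge B_\theta(G^n(t))\}.$$
Thus $Y_t(g)$ is the load booked in slot $t$ while its reference load was at most $g$. The set $S_n(\theta)$ consists of the slots that, after EV $n$ has booked, have price at least $\theta$ or reference load zero.

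**Lemma 2:** For every $\theta>0$,
$$\sum_{t\in\mathcal T}\int_{E_t(\theta)}B_\theta'(g)\,dg\le\sum_{n=1}^Nf_n\big(S_n(\theta)\big).$$

*Proof:* Moving charge from $S_n(\theta)$ to its complement would lower (11). Property 1 therefore gives $cr_n(S_n(\theta))=f_n(S_n(\theta))$.

The integral for slot $t$ is the length of the set $B_\theta(E_t(\theta))$. Let $v=B_\theta(g)$ with $g\in E_t(\theta)$. Then $0<v\le Y_t(g)\le y^N(t)$, so $v\in(y^{n-1}(t),y^n(t)]$ for some $n$. Since $Y_t(g)>y^{n-1}(t)$, (10) implies $G^n(t)\le g$. Hence $y^n(t)\ge v\ge B_\theta(G^n(t))$, that is, $t\in S_n(\theta)$.

The length is therefore at most $\sum_{n:\,t\in S_n(\theta)}cr_n(t)$. Summing over $t$ proves the lemma. ∎

**Theorem 4:** For arbitrary rate limits, Algorithm 2 is strongly $c$-flat with either of the following choices:

- (a) $\lambda=0$ and $c=8\sqrt T$;
- (b) $\lambda=32\,T^{1/6}$ and $c=\sqrt T+126\,T^{5/12}$.

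*Proof:* Since $y^N=cR(\Phi)$ and $G^N=R^{\rm opt}(c\Phi)$, we need to show that $y^N\preceq cG^N$. Part (b) is proved in the appendix.

For (a), let $u_t(\theta)$ be the largest $G^n(t)$ with $t\in S_n(\theta)$, or zero if there is no such $n$. Lemma 1 gives
$$\sum_nf_n(S_n(\theta))\le\inf_{h>0}\frac{\big(\|u(\theta)\|+h\sqrt T\big)^2}{2h}=2\sqrt T\,\|u(\theta)\|.$$
If $u=u_t(2\theta)>0$, then $Y_t(u)\ge\theta u^2$, so $[u,\sqrt2\,u]\subseteq E_t(\theta)$. Slot $t$ then contributes at least $\theta u^2/2$ to the left side in Lemma 2. Therefore
$$\tfrac12\theta\,\|u(2\theta)\|^2\le2\sqrt T\,\|u(\theta)\|.\tag{12}$$

Let $\mu:=\sup_{\theta>0}\theta\|u(\theta)\|$. This is finite, since a nonzero $\theta u_t(\theta)$ is at most one of the finitely many ratios $2y^n(t)/G^n(t)$. Multiplying (12) by $8\theta$ gives $\mu^2\le16\sqrt T\mu$, so $\mu\le16\sqrt T$.

If $y^N(t)>0$, choose $\theta=2y^N(t)/G^N(t)^2$. Then $u_t(\theta)=G^N(t)$, and $2y^N(t)/G^N(t)\le\mu\le16\sqrt T$. ∎

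Theorems 1 and 4 together determine the best factor asymptotically.

**Corollary 1:** The infimum of the $c$ for which a $c$-flat real-time algorithm exists is $(1+o(1))\sqrt T$. The same is true for strongly $c$-flat algorithms.

## VI. CASE STUDIES

Table I evaluates the bounds for several horizons, including the 52 slots used in the simulations of [1]. The entries are rounded values of the formulas above, for fleets with nonbinding rate limits. Both examples in Section IV belong to this class.

**TABLE I.** Worst-case factor $c$ with nonbinding rate limits

| $T$ | Any algorithm (at least) | Algorithm 1 (at most) | Converged RTODC (exact) |
|---|---|---|---|
| 24 | 4.1 | 5.9 | 9.7 |
| 52 | 6.3 | 8.2 | 17.4 |
| 96 | 8.9 | 10.8 | 28.0 |
| 288 | 16.0 | 18.0 | 67.6 |

At $T=52$, Algorithm 1 already guarantees more than twice the penetration that Algorithm RTODC does. The constants in Theorem 4 have not been optimized. For binding rate limits, they improve on $\kappa_T$ only for much longer horizons than those in the table.

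## VII. EXTENSIONS

### A. Known Arrival Statistics

Knowing the distribution of the fleet does not remove the lower bound. Draw $\Phi_b$ with probability proportional to $\eta^b$, where $0<\eta<1$, and suppose that (2) holds in expectation for every $A$.

At $A=H_b$, the benchmark overload is zero on $\Phi_1,\dots,\Phi_b$ and at most $T$ on the other fleets. Dividing by the probability of $\Phi_b$ shows that (6) holds with $\varepsilon=T\eta/(1-\eta)$. For any $c<T/(1+\sqrt T)$, a small enough $\eta$ then contradicts Theorem 1.

### B. Longer Charging Times

The EVs in Theorem 1 can finish in one slot. Suppose instead that each EV needs $k$ slots at full power, and that $T=km$ with $m\ge2$. Take the example with $m$ slots, replace each slot by $k$ slots with the same base load, and multiply each demand by $k$.

Stretching the offline schedules shows that the benchmark overloads are still zero. A $c$-flat algorithm must again leave the first $m-1$ blocks unused, and can charge at most $H_m$ in each slot of the last block. Hence $c>\sqrt{T/k}-1$.

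## VIII. CONCLUSIONS

We measured real-time EV charging by the factor by which the fleet must shrink to match the offline optimum for every nondecreasing convex cost. With a known base load, the best worst-case factor is $(1+o(1))\sqrt T$, and it can be attained slot by slot. Repeating the offline protocol to convergence on the remaining demand has the exact factor $\kappa_T\sim T/\ln T$. The better algorithms solve the same offline problem for an enlarged copy of all EVs seen so far, and use its solution as a reference.

## APPENDIX

We prove Theorem 4(b). Put $q:=2T^{1/24}\ge2$ and $\delta:=q^{-2}\le1/4$, so that $\lambda=2q^4$. We combine Lemmas 1 and 2 with $h=1/\theta$, which makes their leading terms cancel. The remainder comes from points where a price falls through $\theta$. After averaging over $\theta$, the $\lambda$-term of $B_\theta$ pays for it.

Let $w_t(g):=p(Y_t(g),g)$ for $g>0$, so that $E_t(\theta)=\{g\mid w_t(g)\ge\theta\}$. The function $Y_t$ is a nondecreasing, right-continuous step function. Hence $w_t$ is right-continuous and has finitely many jumps, all upward.

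Between jumps, either $w_t=0$, or $w_t$ is smooth and $B_{w_t(g)}(g)$ is a positive constant. In the latter case, implicit differentiation and the inequality $0<g\,\partial_gB_\theta\le3\theta\,\partial_\theta B_\theta$ give
$$0<-g\,w_t'(g)\le3w_t(g).\tag{13}$$
In particular, for $\theta>0$ the set
$$Z_t(\theta):=\{z>\delta/\theta\mid w_t(z)=\theta\}$$
is finite. Define also
$$P_t(\theta):=\int_{E_t(\theta)\cap[G^N(t)+1/\theta,\ \infty)}\theta g\,dg.$$

**Lemma 3:** For every $\theta>0$,
$$\sum_tP_t(\theta)+\frac{3\lambda}2\sum_t\int_{E_t(\theta)}\sqrt{\theta g}\,dg\le\frac{T(1+\delta)^2}{2\theta}+\Big(1+\frac{q^2}2\Big)\sum_t\sum_{z\in Z_t(\theta)}z.$$

*Proof:* Lemma 2, followed by Lemma 1 with $S_n=S_n(\theta)$ and $h=1/\theta$, gives
$$\sum_t\int_{E_t(\theta)}\Big(\theta g+\frac{3\lambda}2\sqrt{\theta g}\Big)dg\le\sum_t\int_{X_t}\theta g\,dg.\tag{14}$$
We claim that
$$X_t\subseteq\big[0,(1+\delta)h\big)\ \cup\ \Big(E_t(\theta)\cap\big(0,G^N(t)+h\big)\Big)\ \cup\bigcup_{z\in Z_t(\theta)}[z,z+h).$$
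Let $g\in X_t$ lie in neither of the first two sets. Since $g<G^N(t)+h$, we have $w_t(g)<\theta$. Choose $n$ with $t\in S_n(\theta)$ and $G^n(t)\le g<G^n(t)+h$. Then $G^n(t)>\delta h$ and $w_t(G^n(t))\ge\theta$. Since $w_t$ jumps only upward, it takes the value $\theta$ at some $z\in[G^n(t),g)$. This $z$ lies in $Z_t(\theta)$, and $g\in[z,z+h)$, proving the claim.

The integral of $\theta g$ over the first set is $(1+\delta)^2/(2\theta)$. Its integral over $[z,z+h)$ is $z+h/2\le(1+q^2/2)z$. Substitute these bounds in (14), and subtract the integrals over the second set from both sides. ∎

Fix $\theta_0>0$, and let $\mathbb E$ denote the average over $\theta\in(0,\theta_0]$ with density $q\theta^{q-1}/\theta_0^q$. Then
$$\mathbb E[\theta]=\frac{q\theta_0}{q+1},\qquad\mathbb E[1/\theta]=\frac q{(q-1)\theta_0},\qquad\mathbb E[\theta]\,\mathbb E[1/\theta]=\frac1{1-\delta}.\tag{15}$$

**Lemma 4:** For every $\theta_0>0$,
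$$\sum_t\mathbb E[P_t(\theta)]\le\tfrac12T(1+\delta)^2\,\mathbb E[1/\theta].$$

*Proof:* Let $\Omega_t:=\{g>0\mid\delta/g<w_t(g)\le\theta_0\}$ and
$$J_t:=\int_{\Omega_t}\big(w_t(g)/\theta_0\big)^q\,dg.$$
The set $\Omega_t$ is bounded because $gw_t(g)\le2y^N(t)/g$. Hence $J_t$ is finite.

Change variables by $\theta=w_t(g)$ on each interval where $w_t$ is smooth and positive. By (13),
$$\mathbb E\sum_{z\in Z_t(\theta)}z=\int_{\Omega_t}g\,|w_t'(g)|\,\frac{q\,w_t(g)^{q-1}}{\theta_0^q}\,dg\le3qJ_t.$$
Next, exchange the order of integration and keep only $g\in\Omega_t$, where $\sqrt{gw_t(g)}>1/q$:
$$\mathbb E\int_{E_t(\theta)}\sqrt{\theta g}\,dg\ge\frac q{q+1/2}\int_{\Omega_t}\sqrt{gw_t(g)}\Big(\frac{w_t(g)}{\theta_0}\Big)^qdg\ge\frac{J_t}{q+1/2}.$$
For $q\ge2$ we have $q(2q+1)(1+q^2/2)\le\frac{15}8q^4\le\lambda$, and therefore
$$\frac{3\lambda}{2}\cdot\frac{J_t}{q+1/2}\ge\Big(1+\frac{q^2}2\Big)3qJ_t.$$
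After averaging Lemma 3, the second term on its left side is thus at least the second term on its right side, which is finite. Dropping both proves the lemma. ∎

We now finish the proof of Theorem 4(b). Fix a slot $t$ with $y:=y^N(t)>0$, and let $G:=G^N(t)$, which is positive. Choose $\theta_0$ so that $\mathbb E[1/\theta]=G/\sqrt T$. Let $\hat g(\theta)$ solve $B_\theta(\hat g)=y$, and put $a(\theta):=\theta\hat g(\theta)^2/2$.

Since $Y_t(g)=y$ for $g\ge G$, such a $g$ lies in $E_t(\theta)$ exactly when $g\le\hat g(\theta)$. Hence
$$P_t(\theta)=\Big(a(\theta)-\frac\theta2\Big(G+\frac1\theta\Big)^2\Big)^+,$$
and so
$$a(\theta)\le P_t(\theta)+\frac{\theta G^2}2+G+\frac1{2\theta}.$$
By Lemma 4 and (15),
$$\frac{\mathbb E[a]}G\le\frac{\sqrt T}2\Big((1+\delta)^2+\frac1{1-\delta}\Big)+1+\frac1{2\sqrt T}\le(1+2\delta)\sqrt T+2=:K,$$
where the second inequality uses $\delta\le1/4$. For $T\ge2$,
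$$K=\sqrt T+\tfrac12T^{5/12}+2\le3\sqrt T.$$

For every $\theta$, the equation $B_\theta(\hat g)=y$ reads $y=a+\lambda\theta^{-1/4}(2a)^{3/4}$. Averaging and applying Hölder's inequality,
$$y\le\mathbb E[a]+\lambda\,\mathbb E[1/\theta]^{1/4}\big(2\,\mathbb E[a]\big)^{3/4}\le G\Big(K+\lambda T^{-1/8}(2K)^{3/4}\Big).$$
Finally, $\lambda T^{-1/8}(2K)^{3/4}\le32\cdot6^{3/4}\,T^{5/12}<123\,T^{5/12}$. Therefore
$$y\le\big(\sqrt T+126\,T^{5/12}\big)G.\qquad∎$$
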